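# Short proofs for CVaR decomposition in dynamic stochastic programming models and for the asymmetric Level Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fábián and Veszprémi decomposed multistage CVaR problems on finite scenario trees, and estimated the efficiency of an asymmetric Level Method designed for the subproblems. We give short proofs of both results.

The decomposition is treated for any number of stages and of CVaR constraints. As in the original, it solves the constrained problem when the penalties exceed the Lagrange multipliers.

The method is treated under the original assumptions: a compact domain, a Slater point, and cuts of bounded slope. Two formulas in its printed description need correction. For the corrected method we prove an $O(\epsilon^{-2})$ iteration bound in place of $O(\epsilon^{-2}\ln(1/\epsilon))$. The proof uses no earlier convergence theorem, and does not count changes of the dual iterate.

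## 1 Introduction

A constraint on Conditional Value-at-Risk (CVaR) links all the scenarios of a dynamic model. It must be split among the nodes of the scenario tree before a nested solution method can be applied. We recall the work on this splitting and on the resulting subproblems.

Rockafellar and Uryasev (2000, 2002) expressed CVaR as a minimum over a loss threshold. Künzi-Bay and Mayer (2006) rewrote this minimum using one linear cut for each set of scenarios.

Fábián and Veszprémi (2006), cited below as FV, extended the cuts to multistage models. (A journal version appeared in 2008. Our references are to the report.) No statement in FV is labelled a theorem. Its main result consists of two claims:

– The nested problems are equivalent to the CVaR problems they come from (FV Propositions 2, 5, 6, 9, 10). The proofs match families of cuts by aggregation, and examine the equality cases in a chain of Lagrangian inequalities.

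– The asymmetric Level Method finds a feasible $\epsilon$-optimal solution of a subproblem in $O(\epsilon^{-2}\ln(1/\epsilon))$ iterations (FV Appendix B). The proof splits the iterations into runs with a constant dual iterate. It bounds each run by a theorem of Fábián (2000), and then bounds the number of runs.

Carpentier, Chancelier, and De Lara (2022, Proposition 5) decompose a general expectation constraint by means of a martingale. In continuous time the device goes back to Bouchard, Elie, and Touzi (2009). This is the simplest related argument known to us. It does not include the sign restrictions and penalized slacks of FV.

Lemaréchal, Nemirovskii, and Nesterov (1995) introduced the Level Method and its constrained version. In the unconstrained case they grouped the iterations so that the level sets of a group share a point. In the constrained case they argued by runs, and FV follows them.

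De Oliveira and Sagastizábal (2014), van Ackooij and de Oliveira (2014), and Fábián, Wolf, Koberstein, and Suhl (2015) developed further level methods for inexact data. Deng, Lan, and Lin (2024) obtained bounds free of $\ln(1/\epsilon)$ for different constrained methods, with exact data and a feasibility tolerance. Hence the order $\epsilon^{-2}$ is not new in itself.

In this paper we prove both claims of FV. For the first, we eliminate the cuts at the outset, after which each equivalence takes a few lines. The gain here is one of economy, since the ingredients are known. They are the martingale above, the proportional allocation of FV Appendix A.2, and the classical exact penalty idea (Zangwill 1967).

The larger simplification concerns the second claim. A minimizer of the constrained cutting-plane model satisfies every earlier constraint cut. It can therefore serve as the common point of Lemaréchal, Nemirovskii, and Nesterov *whatever the dual iterates are*. This removes the runs, the shrinking of the dual intervals, the appeal to the unconstrained theorem, and the logarithm. We know of no earlier analysis of this method along these lines.

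Section 1.1 collects two formulas. Sections 2 and 3 deal with CVaR objectives and CVaR constraints, respectively. Section 4 states the method, the two corrections, and the efficiency estimate. Section 5 concludes. The proofs are in Appendices A and B.

### 1.1 Formulas for discrete distributions

Let $w$ be a random wealth with realizations $w^{(j)}$ and probabilities $p_j$ $(j=1,\dots,N)$. Let $w^{\mathcal B}$ be a benchmark and $0<\alpha<1$. Given a threshold $z$, the *shortfall* is $S:=[w^{\mathcal B}-w-z]_+$. The Rockafellar–Uryasev formula, which may be taken as the definition of CVaR, is

$$\mathrm{CVaR}_\alpha(w)=\min_{z\in\mathbb R}\Big\{z+\frac{\mathrm E S}{1-\alpha}\Big\}.\tag{1}$$

The minimum is attained. A sum over a subset is largest when the subset collects the positive terms. Hence

$$\max_{\mathcal J\subset\{1,\dots,N\}}\ \sum_{j\in\mathcal J}p_j\big(w^{\mathcal B}-w^{(j)}-z\big)=\mathrm ES.\tag{2}$$

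The Künzi-Bay–Mayer cuts require each of these sums to be at most $v$. By (2), the whole family says just $\mathrm ES\le v$. We write every family of cuts in this form.

## 2 A dynamic model

**Description of the random parameters.** We have a finite scenario tree of depth $T$. A child $j$ of node $i$ has conditional probability $p_j>0$ and return vector $\boldsymbol r_j$. Sums over $j$ will run over the children of the node considered. $\mathrm E_t$ denotes expectation given the node reached at depth $t$.

A *policy* selects at each non-terminal node $i$ a portfolio $\boldsymbol x_i\in X\subset\mathbb R^n$ whose components add up to the wealth at $i$. The wealth is $w_0$ at the root, and $\boldsymbol r_j\cdot\boldsymbol x_i$ at a child $j$ of $i$. The random wealth at depth $t$ is denoted by $w_t$.

**Nested problems.** We read "max" as a supremum. An infeasible problem has value $-\infty$, and so does a sum with such a term.

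The *extensive form* of a nested problem has one copy of the variables and constraints for each node. Once the variables at a node are fixed, the subtrees of its children share no free variable. The weighted sum of their suprema is then the supremum of the weighted sum. By induction from the leaves, the nested problem and its extensive form have the same value. If this is finite, a solution of the extensive form is optimal exactly when it is optimal at each node, because the weights are positive. Like FV, we identify the two forms.

### 2.1 Problem formulation

Given $\lambda>0$, consider the following problem over policies:

$$\max\ \mathrm Ew_T-\lambda\,\mathrm{CVaR}_\alpha(w_T).\tag{3}$$

With $S$ denoting the shortfall of $w_T$, its polyhedral representation is

$$\max\ \mathrm Ew_T-\lambda\Big(z+\frac{v}{1-\alpha}\Big)\quad\text{such that}\quad \mathrm ES\le v.\tag{4}$$

**Decomposition.** At each non-terminal node we impose $\boldsymbol x\in X$ and $\mathbf 1\cdot\boldsymbol x=\omega$. At depth $T-1$, let

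$$\mathcal D^i(\omega,\zeta):=\max\Big\{\sum_jp_j\,\boldsymbol r_j\cdot\boldsymbol x-\frac{\lambda v}{1-\alpha}\ \Big|\ \sum_jp_j[w^{\mathcal B}-\boldsymbol r_j\cdot\boldsymbol x-\zeta]_+\le v\Big\}.$$

At smaller depths, let $\mathcal D^i(\omega,\zeta):=\max\sum_jp_j\mathcal D^j(\boldsymbol r_j\cdot\boldsymbol x,\zeta)$. The nested problem is

$$\max_z\ \mathcal D^{\rm root}(w_0,z)-\lambda z.\tag{5}$$

**Proposition 1** *Problems (4) and (5) have the same value and the same optimal pairs of policy and threshold. Their value and their optimal policies are those of (3).*

The case $T=3$ gives FV Proposition 2. The proof is in Appendix A.1.

## 3 Decomposing multiple CVaR constraints

For $m=1,\dots,M$, let a period $1\le t_m\le T$, a confidence level $0<\alpha_m<1$, and a bound $\gamma_m$ be given. Write

$$C_m:=\mathrm{CVaR}_{\alpha_m}(w_{t_m}),\qquad S_m:=[w^{\mathcal B}-w_{t_m}-z_m]_+ .$$

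Boldface will collect components indexed by $m$. The problem is

$$\max\ \mathrm Ew_T\quad\text{such that}\quad \boldsymbol C\le\boldsymbol\gamma.\tag{6}$$

**Penalized formulations.** Given penalties $\overline{\boldsymbol\lambda}\ge\mathbf 0$, FV considers the problem

$$\max\ \mathrm Ew_T-\overline{\boldsymbol\lambda}\cdot[\boldsymbol C-\boldsymbol\gamma]_+\tag{7}$$

and the polyhedral problem

$$\begin{gathered}\max\ \mathrm Ew_T-\sum_m\frac{\overline\lambda_m\tilde y_m}{1-\alpha_m}\qquad\text{such that, for each } m,\\ \tilde v_m,\tilde y_m\ge0,\qquad z_m+\frac{\tilde v_m}{1-\alpha_m}\le\gamma_m,\qquad \mathrm ES_m\le\tilde v_m+\tilde y_m .\end{gathered}\tag{8}$$

We call $\tilde v_m$ a *budget* and $\tilde y_m$ a *slack*.

**Decomposition.** A node $i$ of depth $t$ receives a wealth $\omega$. For each $m$ with $t_m>t$, it also receives a threshold $\zeta_m$ and a budget $\nu_m\ge0$. At a leaf, let $\mathcal F^i:=\omega$. At other nodes, let

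$$\begin{aligned}\mathcal F^i(\omega,\boldsymbol\zeta,\boldsymbol\nu):=\max\ &\sum_jp_j\,\mathcal F^j(\boldsymbol r_j\cdot\boldsymbol x,\boldsymbol\zeta,\boldsymbol v^j)-\sum_{m:\,t_m=t+1}\frac{\overline\lambda_my_m}{1-\alpha_m}\\ \text{such that }\ &\boldsymbol x\in X,\quad\mathbf 1\cdot\boldsymbol x=\omega,\\ &v^j_m\ge0,\quad\sum_jp_jv^j_m=\nu_m&&(t_m>t+1),\\ &y_m\ge0,\quad\sum_jp_j[w^{\mathcal B}-\boldsymbol r_j\cdot\boldsymbol x-\zeta_m]_+\le\nu_m+y_m&&(t_m=t+1).\end{aligned}$$

The last two rows can always be satisfied, by taking $v_m^j=\nu_m$ and $y_m$ large. The nested problem is

$$\max\ \mathcal F^{\rm root}(w_0,\boldsymbol z,\boldsymbol v_0)\quad\text{such that}\quad v_{m,0}\ge0,\quad z_m+\frac{v_{m,0}}{1-\alpha_m}\le\gamma_m\quad(m=1,\dots,M).\tag{9}$$

To recover the schemes of FV, let $T=3$, merge (9) with the root problem, and substitute $\sum_jp_jv^j_m$ for $v_{m,0}$. A single constraint with $t_1=3$ gives FV (17–19). Two constraints with $(t_1,t_2)=(3,2)$ give FV (24–26).

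In the extensive form, the budgets received at depth $t$ make up a random variable $v_{m,t}$. The slacks chosen at depth $t_m-1$ make up a random variable $y_m$.

**Proposition 2** *Let $\overline{\boldsymbol\lambda}\ge\mathbf 0$ be arbitrary. Keep the policy and the thresholds, and set $\tilde v_m:=v_{m,0}$ and $\tilde y_m:=\mathrm Ey_m$. This maps the feasible solutions of (9) onto those of (8), and preserves the objective value. Hence the two problems are equivalent.*

This contains FV Propositions 6 and 10. The idea is that each node gets a share of budget and slack proportional to its expected shortfall. The proof is in Appendix A.2.

**Choice of the penalties.** Assume that (6) has a finite value $\eta^\star$. As in FV, let $\boldsymbol\lambda^\star\ge\mathbf 0$ be the slope of a plane supporting the efficient frontier at $\boldsymbol\gamma$. This means that

$$\mathrm Ew_T\le\eta^\star+\boldsymbol\lambda^\star\cdot(\boldsymbol C-\boldsymbol\gamma)\qquad\text{for every policy.}\tag{10}$$

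Such a vector exists if $X$ is a polyhedron, as it is in FV. Indeed, (1) then turns (6) into a linear programming problem, and we can take optimal dual variables of its $M$ risk constraints.

**Proposition 3** *Assume that $\eta^\star$ is finite, that (10) holds, and that $\overline{\boldsymbol\lambda}>\boldsymbol\lambda^\star$ in each component. Then (6), (7), (8), and (9) have the same value and the same optimal policies. Every slack vanishes in an optimal solution.*

This contains FV Propositions 5 and 9, together with the passage from (7) to (8). The proof is in Appendix A.3.

## 4 Solution method

**Problem formulation.** FV treats the node problems in the form

$$\Phi^\star:=\min\{\varphi(\boldsymbol x)\mid\boldsymbol x\in\mathcal X,\ \psi(\boldsymbol x)\le0\}.\tag{11}$$

We keep its assumptions. The set $\mathcal X$ is a bounded polyhedron of diameter $D$. The functions $\varphi,\psi$ are convex with Lipschitz constant $\Lambda$, and $\psi$ takes both signs on $\mathcal X$.

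**Oracle.** Given $\boldsymbol x_k\in\mathcal X$ and a tolerance $\delta_k$, the oracle returns affine functions $l_k\le\varphi$ and $l_k^\sharp\le\psi$. Their gradients have Euclidean norm at most $\Lambda$, and

$$l_k(\boldsymbol x_k)\ge\varphi(\boldsymbol x_k)-\delta_k,\qquad l^\sharp_k(\boldsymbol x_k)=\psi(\boldsymbol x_k).$$

**The asymmetric Level Method.**

*Initialize.* Choose $\epsilon>0$, $\ 0<\theta,\mu<1$, $\ 0<\tau<1-\theta$, and $\delta_1\ge0$. Choose $\boldsymbol x_1\in\mathcal X$ with $\psi(\boldsymbol x_1)<0$. Let $k:=1$ and

$$\overline\beta:=\frac{\varphi(\boldsymbol x_1)+\delta_1-\min_{\mathcal X}\varphi}{-\psi(\boldsymbol x_1)}.\tag{12}$$

*Update bundle.* Call the oracle. Let $\varphi_k:=\max_{i\le k}l_i$ and $\psi_k:=\max_{i\le k}l_i^\sharp$. Compute

$$L_k:=\min\{\varphi_k(\boldsymbol x)\mid\boldsymbol x\in\mathcal X,\ \psi_k(\boldsymbol x)\le0\},\tag{13}$$

$$U_k:=\max_{0\le\beta\le\overline\beta}h_k(\beta),\qquad\text{where}\quad h_k(\beta):=\min_{i\le k}\{\varphi_k(\boldsymbol x_i)+\delta_i+\beta\psi(\boldsymbol x_i)\}.$$

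*Check for optimality.* If $U_k-L_k<\epsilon$, stop and return $\boldsymbol x^\star_k:=\sum_{i\le k}\varrho_i\boldsymbol x_i$, where the weights solve

$$\min\Big\{\sum_i\varrho_i\big(\varphi_k(\boldsymbol x_i)+\delta_i\big)\ \Big|\ \varrho_i\ge0,\ \sum_i\varrho_i=1,\ \sum_i\varrho_i\psi(\boldsymbol x_i)\le0\Big\}.\tag{14}$$

*Find dual iterate.* Let $I_k$ be the interval $\{\beta\in[0,\overline\beta]\mid h_k(\beta)\ge L_k\}$. Take any $\beta_k\in I_k$ at distance at least $\frac\mu2|I_k|$ from both endpoints. Let $g_k:=h_k(\beta_k)-L_k$.

*Find primal iterate.* Let $\boldsymbol x_{k+1}$ be the projection of $\boldsymbol x_k$ onto

$$\mathcal X_k:=\{\boldsymbol x\in\mathcal X\mid\varphi_k(\boldsymbol x)+\beta_k\psi_k(\boldsymbol x)\le L_k+\theta g_k\}.$$

*Loop.* Let $\delta_{k+1}:=\tau g_k$, increment $k$, and return to *Update bundle*.

The choices of FV are special cases. There $\boldsymbol x_1$ minimizes $\psi$, and $\tau<(1-\theta)^2$. The dual iterate is kept while it is admissible, and is otherwise moved to the center of $I_k$.

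**Remark 4** *Two formulas above differ from those printed in FV.*

*The report sets $\delta_{k+1}=\tau h_k(\beta_k)$, without subtracting $L_k$. That number can be negative, so we read it as a misprint for $\tau g_k$.*

*The report omits $\delta_1$ from (12), and also from $h_1$ in the proof of its Proposition 14. The two definitions of $\overline\beta$ agree if the first cut is exact. Remark 7 gives the iteration count for the printed definition.*

**Proposition 5** *Under the assumptions of this section, the method stops after at most*

$$2+c\,(1+\overline\beta)^2\Big(\frac{D\Lambda}{\epsilon}\Big)^2\quad\text{iterations, where}\quad c:=\frac{96}{\theta\mu^3(1-\theta-\tau)^2}.$$

*The returned point is feasible in (11), and its objective value is less than $\Phi^\star+\epsilon$.*

The estimate of FV is $c''(1+\overline\beta)^2(D\Lambda/\epsilon)^2\ln(\overline\beta D\Lambda/\epsilon)$. It must be read for small $\epsilon$, as the logarithm can otherwise be negative. Proposition 5 implies it with $c''=c+1$ whenever the logarithm is at least 1. The proof is in Appendix B.

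## 5 Conclusions and prospect

The decomposition of FV follows from (1), (2), and the tower property of conditional expectation. The cut families are useful in computation, but play no part in the proof.

The efficiency estimate follows from two bounds on the step lengths. It places no restriction on how often the dual iterate changes. For example, one may maximize $h_k$ at every iteration. We have not tested whether this helps in practice.

As in FV Appendix B, the estimate concerns one subproblem with a given oracle. We have not revisited the construction of the oracle from the child problems, and claim no bound on the total work over the tree.

## A Formal proofs

### A.1 Proof of Proposition 1

Fix a policy and a threshold. The best $v$ is $\mathrm ES$ in (4), and $\mathrm E_{T-1}S$ in the extensive form of (5). Since $\mathrm E\,\mathrm E_{T-1}S=\mathrm ES$, both objectives become

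$$\mathrm Ew_T-\lambda\Big(z+\frac{\mathrm ES}{1-\alpha}\Big).$$

By (1), the maximum over $z$ is attained and equals the objective of (3). □

### A.2 Proof of Proposition 2

The objective of the extensive form is $\mathrm Ew_T-\sum_m\overline\lambda_m\mathrm Ey_m/(1-\alpha_m)$. So the map preserves the objective, as well as the constraints containing $\gamma_m$.

The remaining risk constraints can be treated for each $m$ separately. Drop the index $m$, and let $s:=t_m-1$. They read

$$v_0,\dots,v_s,\,y\ge0,\qquad \mathrm E_{t-1}v_t=v_{t-1}\quad(1\le t\le s),\qquad \mathrm E_sS\le v_s+y.\tag{15}$$

Taking expectations gives $\mathrm ES\le v_0+\mathrm Ey$. Hence the image is feasible in (8).

Conversely, let $\tilde v,\tilde y\ge0$ and $\mathrm ES\le\tilde v+\tilde y$. Write $S=(\mathrm ES)\,Q$ with $Q\ge0$ and $\mathrm EQ=1$, taking $Q=1$ if $S$ vanishes identically. Set

$$v_t:=\tilde v\,\mathrm E_tQ,\qquad y:=\tilde y\,\mathrm E_sQ .$$

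These are non-negative, with $v_0=\tilde v$ and $\mathrm Ey=\tilde y$. The equations in (15) are the tower property. Finally, $\mathrm E_sS=(\mathrm ES)\,\mathrm E_sQ\le v_s+y$. □

### A.3 Proof of Proposition 3

Given a feasible solution, let $e_m:=[C_m-\gamma_m]_+$ in (7), and $e_m:=\tilde y_m/(1-\alpha_m)$ in (8). In both cases $\boldsymbol e\ge\mathbf 0$ and $\boldsymbol C-\boldsymbol\gamma\le\boldsymbol e$. (For (8), this follows from (1).) By (10), the objective value satisfies

$$\mathrm Ew_T-\overline{\boldsymbol\lambda}\cdot\boldsymbol e\ \le\ \eta^\star-(\overline{\boldsymbol\lambda}-\boldsymbol\lambda^\star)\cdot\boldsymbol e.\tag{16}$$

The policies that occur with $\boldsymbol e=\mathbf 0$ are exactly the feasible policies of (6). To obtain such a policy in (8), let $z_m$ attain the minimum in (1), and set $\tilde v_m:=\mathrm ES_m$, $\tilde y_m:=0$.

By (16), any solution with $\boldsymbol e\ne\mathbf 0$ has a value below $\eta^\star$. This proves the claim for (7) and (8). Proposition 2 carries it over to (9), where $\mathrm Ey_m=0$ forces $y_m=0$. □

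## B Convergence of the asymmetric Level Method

We use linear programming duality and the following standard inequality. If $\boldsymbol x^+$ is the projection of $\boldsymbol x$ onto a closed convex set containing $\boldsymbol u$, then

$$\|\boldsymbol x-\boldsymbol x^+\|^2\le\|\boldsymbol x-\boldsymbol u\|^2-\|\boldsymbol x^+-\boldsymbol u\|^2.\tag{17}$$

Let $\boldsymbol u_k$ denote a minimizer in (13). The models increase with $k$ and stay below $\varphi$ and $\psi$. Hence $L_1\le L_2\le\dots\le\Phi^\star$. The next facts appear in FV, and we prove them for completeness.

**Proposition 6** *For each $k$, the point $\boldsymbol x_k^\star$ defined by (14) is feasible in (11), and $\Phi^\star\le\varphi(\boldsymbol x_k^\star)\le U_k$. If the method does not stop, then $I_k$ and $\mathcal X_k$ are non-empty, and $g_k\ge\frac\mu2(U_k-L_k)$.*

*Proof.* Problem (14) has the feasible solution $\varrho_1=1$. Let $V$ be its optimum. By convexity and $\varphi(\boldsymbol x_i)\le\varphi_k(\boldsymbol x_i)+\delta_i$, the point $\boldsymbol x^\star_k$ is feasible in (11), and $\varphi(\boldsymbol x_k^\star)\le V$. Duality gives $V=\max_{\beta\ge0}h_k(\beta)$. For $\beta>\overline\beta$ we have

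$$h_k(\beta)\le\varphi(\boldsymbol x_1)+\delta_1+\beta\psi(\boldsymbol x_1)<\min_{\mathcal X}\varphi\le V.$$

Hence $V=U_k$.

As $U_k\ge L_k$, the interval $I_k$ contains a maximizer $\hat\beta$ of $h_k$. The point $\beta_k$ is a convex combination of $\hat\beta$ and an endpoint of $I_k$, with weight at least $\mu/2$ on $\hat\beta$. Concavity of $h_k$ gives the bound on $g_k$. In particular $g_k\ge0$, so $\boldsymbol u_k\in\mathcal X_k$. □

**Proof of Proposition 5.** At termination, $\varphi(\boldsymbol x^\star_k)\le U_k<L_k+\epsilon\le\Phi^\star+\epsilon$. It remains to count the iterations. Suppose the method does not stop at $k=1,\dots,N$. Let

$$s_k:=\|\boldsymbol x_{k+1}-\boldsymbol x_k\|,\qquad d_k:=\Phi^\star-L_k+\epsilon,\qquad\overline\Lambda:=(1+\overline\beta)\Lambda,\qquad\sigma:=\frac\mu4(1-\theta-\tau).$$

The sequence $d_k$ is non-increasing. Both $\Phi^\star-L_k$ and $\epsilon$ are at most $U_k-L_k$, so Proposition 6 gives

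$$\epsilon\le d_k\le\frac4\mu\,g_k.\tag{18}$$

*Lower bound on the steps.* The function $\varphi_k+\beta_k\psi_k$ has Lipschitz constant $\overline\Lambda$. Since $\psi_k(\boldsymbol x_k)=\psi(\boldsymbol x_k)$, its value at $\boldsymbol x_k$ is at least $h_k(\beta_k)-\delta_k=L_k+g_k-\delta_k$. Its value at $\boldsymbol x_{k+1}$ is at most $L_k+\theta g_k$. Hence

$$(1-\theta)g_k\le\overline\Lambda s_k+\delta_k.$$

Sum over $k$, using $\delta_{k+1}=\tau g_k$ and then (18):

$$\sigma\sum_{k=1}^Nd_k\ \le\ \overline\Lambda\sum_{k=1}^Ns_k+\delta_1.\tag{19}$$

*Upper bound on the steps.* Let $q:=1+\theta\mu/4$. For $j=0,1,\dots$, let $K_j$ be the set of the indices $k\le N$ with $\epsilon q^j\le d_k<\epsilon q^{j+1}$. These indices are consecutive. If $\ell$ is the last of them, then each $k\in K_j$ satisfies

$$L_\ell-L_k=d_k-d_\ell\le(q-1)d_k\le\theta g_k$$

by (18). Moreover $\psi_k(\boldsymbol u_\ell)\le\psi_\ell(\boldsymbol u_\ell)\le0$. So, whatever the value of $\beta_k\ge0$,

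$$\varphi_k(\boldsymbol u_\ell)+\beta_k\psi_k(\boldsymbol u_\ell)\ \le\ \varphi_\ell(\boldsymbol u_\ell)\ =\ L_\ell\ \le\ L_k+\theta g_k .$$

Thus $\boldsymbol u_\ell\in\mathcal X_k$ for every $k\in K_j$. With $\boldsymbol u=\boldsymbol u_\ell$, inequality (17) telescopes to $\sum_{k\in K_j}s_k^2\le D^2$. It follows that

$$\sum_{k=1}^N\frac{s_k^2}{d_k}\ \le\ \sum_{j\ge0}\frac{D^2}{\epsilon q^j}\ =\ \Big(1+\frac4{\theta\mu}\Big)\frac{D^2}\epsilon.\tag{20}$$

*Comparison.* Substitute $\overline\Lambda s_k\le\dfrac{\sigma d_k}2+\dfrac{\overline\Lambda^2s_k^2}{2\sigma d_k}$ into (19). As $d_k\ge\epsilon$, we get

$$\sigma N\epsilon\ \le\ \sigma\sum_{k=1}^N d_k\ \le\ \frac{\overline\Lambda^2}{\sigma}\sum_{k=1}^N\frac{s_k^2}{d_k}+2\delta_1.$$

With $R:=\overline\Lambda D/(\sigma\epsilon)$, inequality (20) now gives

$$N\le\Big(1+\frac4{\theta\mu}\Big)R^2+\frac{2\delta_1}{\sigma\epsilon}.\tag{21}$$

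Since $\psi$ takes both signs, $|\psi(\boldsymbol x_1)|\le\Lambda D$. By (12), we have $\delta_1\le\overline\beta\,|\psi(\boldsymbol x_1)|\le\overline\Lambda D$. So the last term of (21) is at most $2R\le1+R^2$. Hence $N\le1+6R^2/(\theta\mu)$. Adding the terminal iteration gives the stated bound. □

**Remark 7** *Inequality (21) remains true if $\delta_1$ is omitted from (12), as printed in FV. Its proof uses (12) only to obtain $U_k\ge\Phi^\star$. To obtain this with the printed $\overline\beta$, repeat the first paragraph of the proof of Proposition 6 with $\varphi(\boldsymbol x_i)$ in place of $\varphi_k(\boldsymbol x_i)+\delta_i$. The replacement can only decrease $h_k$. Our guarantee for the returned point does use (12) in its corrected form.*
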